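# Detail-free auction design with ambiguity: Optimality of the first-price auction among safe formats

Claude

*Autonomous unpublished manuscript*

**Abstract.** With maxmin bidders, a seller who knows the environment gains by paying premiums to losers. We study a seller who knows neither the distribution of valuations nor the bidders' priors. Bidders are symmetric, have independent private values, and hold a rearrangement invariant, uniformly integrable set of priors, such as a relative entropy neighborhood. The seller may use any anonymous sealed-bid format with a continuous monotone allocation rule and uniformly continuous transfers of either sign, subject to a condition that bids represent amounts of money. Call a format *safe* if, in every environment, some symmetric pure equilibrium raises at least the second-price revenue. We prove that: (i) a safe format sells to the highest bidder and neither pays nor charges losers; (ii) in no environment does a symmetric pure equilibrium of a safe format raise more than the first-price auction; and (iii) the first-price auction is safe, and is the only safe format that always attains this bound.

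## 1. Introduction

We study the choice of an auction format when bidders have maxmin expected utility preferences (Gilboa and Schmeidler, 1989) and the seller does not know the environment. An ambiguity neutral seller who does know it should fully insure the bidders by paying premiums to losers (Bose et al., 2006). Such auctions are seldom used.

Baik and Hwang (2021) ask when a familiar format is optimal instead. Their motivation is that familiar formats can be run without knowledge of the bidders' beliefs (Wilson, 1987). They prove that the first-price auction is the best efficient mechanism among those that pay no premiums. In their model, however, the seller knows the environment, and the ban on premiums is an assumption. This leaves open whether the seller's ignorance justifies the ban. A fixed premium rule, like that of the Amsterdam auction (Goeree and Offerman, 2004), might capture part of the gains from insurance without using any details of the environment.

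We show that such gains always come with the risk of doing worse than the second-price auction. An uninformed seller can always run that auction, and its revenue does not depend on the bidders' priors. We therefore call a format *safe* if in every environment it has a symmetric pure equilibrium that raises at least the second-price revenue. The formats we allow are anonymous and take one number from each bidder. They satisfy continuity and monotonicity conditions and a condition on payments at tied bids (Assumptions X and T). They may randomize, withhold the object, charge losers and pay losers. The class includes the full insurance auction designed for any given environment.

Our main result, Theorem 1, is that one safe format is best in all environments simultaneously, and that this format is the first-price auction. In particular, *a format in our class that beats the first-price auction in even one environment fails to match the second-price auction in another.* Efficiency and the absence of premiums are conclusions of the theorem. It holds for any number of bidders, and the competing equilibria may be inefficient, pooling or non-monotone.

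The difficulty is that a premium can be attached to any profile of bids, and which profiles occur depends on an equilibrium that we cannot compute. We first show that safety under small ambiguity forces, in the limit, both ex post individual rationality and second-price information rents. We then construct distributions in which valuations occur on widely separated probability scales. Under these distributions, a prescribed bid profile occurs with a probability that is large relative to the rent of each loser in it. No rent is then available to finance a premium.

We also consider a seller who knows the bidders' attitude to ambiguity but not the distribution (Theorem 2). Here we restrict attention to formats in which the highest bid wins, and to efficient equilibria. Under the usual divergence neighborhoods, every other format falls short of the first-price auction for some distribution. With two bidders, as in Baik and Hwang (2021), safety across distributions alone rules out premiums.

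Section 2 describes the model. Section 3 states and proves the main result. Section 4 treats known attitudes, and Section 5 treats an ambiguity averse seller. Section 6 discusses earlier work and the limits of the analysis.

## 2. Model

### 2.1. Agents and preferences

A seller offers one object to $n\ge2$ bidders. Under the reference belief, their types are independent and uniform on $(0,1)$. Type $u$ values the object at $\theta(u)$, where the *valuation function* $\theta:[0,1]\to(0,\infty)$ is continuous and strictly increasing. Thus $\theta$ is the quantile function of the distribution of valuations. Until Section 5, revenue is evaluated under the reference belief.

For a bidder, a state is a profile $s\in(0,1)^{n-1}$ of competitors' types. We write $\mathbb E$ for the reference expectation and $|A|$ for the reference probability of $A$. A prior is identified with its density $Z$, where $Z\ge0$ and $\mathbb EZ=1$. Each bidder holds the same set of priors $\mathcal Z$, called the *attitude*. She evaluates an integrable payoff schedule $\pi$ by
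$$\rho(\pi):=\inf_{Z\in\mathcal Z}\mathbb E[Z\pi].$$

**Assumption D.** $\mathcal Z$ is a nonempty set of densities, each of them bounded, such that:

**D1.** If $Z\in\mathcal Z$ and $Z'$ is below $Z$ in the convex order, then $Z'\in\mathcal Z$.

**D2.** $\mathcal Z$ is uniformly integrable.

An *environment* is a pair $(\theta,\mathcal Z)$. We call $\mathcal Z$ *nondegenerate* if, for some $c\in(0,1)$, it contains all densities with $|Z-1|\le c$.

**Example 1.** The following attitudes satisfy Assumption D and are nondegenerate.

**(a) Divergence neighborhoods.** Let $\phi:\mathbb R_+\to\mathbb R$ be convex and continuous, with $\phi(1)=0$ and $\phi(z)/z\to\infty$. For $\eta>0$, take the bounded densities with $\mathbb E\phi(Z)\le\eta$. Relative entropy is the case $\phi(z)=z\log z$.

**(b) Bounded likelihood ratios (cf. Lo, 1998).** For $0<\eta\le1/4$, let
$$\mathcal Z_\eta:=\{Z:\ \mathbb EZ=1,\ 1-\eta\le Z\le1+\sqrt\eta\}.\qquad\square$$

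By D1, $\mathcal Z$ is closed under rearrangements and conditional expectations. The Hardy–Littlewood inequality (see Föllmer and Schied, 2016) says that, given the two marginal distributions, the expectation of a product is smallest when the factors are oppositely ordered. Hence
$$\rho(\pi)=\inf_z\int_0^1Q_\pi(p)z(p)\,dp,\tag{1}$$
where $Q_\pi$ is the quantile function of $\pi$ and $z$ ranges over the non-increasing rearrangements of members of $\mathcal Z$. The functional $\rho$ is monotone, superadditive and positively homogeneous, and $\rho\le\mathbb E$. By D2, it is continuous under uniformly bounded almost everywhere (a.e.) convergence.

Let $X(u):=u^{n-1}$, and let $G(u):=\rho(\mathbf 1_A)$ for any $A$ with $|A|=X(u)$. These are the reference and minimum winning probabilities of type $u$ under the efficient allocation. The function $G$ is continuous, with $G(0)=0$ and $G(1)=1$. By (1), $G/X$ is non-decreasing. D2 excludes the contamination model, in which $G$ jumps at $1$.

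### 2.2. Auction formats

Let $C:=\{b\in\mathbb R^n:b_1\ge\dots\ge b_n\ge0\}$.

**Definition 1.** A *format* is a pair of functions $x:C\to\mathbb R_+^n$ and $t:C\to\mathbb R^n$ with $\sum_kx_k\le1$. Bidders submit non-negative bids, which are ranked, with ties broken by a fair lottery. If the ranked bids are $b$, the bidder of rank $k$ receives the object with probability $x_k(b)$ and pays $t_k(b)$.

The format does not depend on the environment. As in Baik and Hwang (2021), a bidder's payoff in each state is averaged over the seller's lotteries.

**Assumption X.** The function $x$ is continuous on $C$. A bidder's probability of receiving the object is non-decreasing in her own bid and non-increasing in each competitor's bid.

**Assumption T.**

**T1.** The function $t$ is uniformly continuous on $C$.

**T2.** $\max_kt_k(y,\dots,y)=y$ for all $y\ge0$.

**T3.** For some $\kappa>0$, we have $\sum_kt_k(y,\dots,y)\ge\kappa y$ for all large $y$.

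Continuity is imposed rank by rank, so a bidder's outcome may jump when she overtakes a competitor. T2 and T3 say that bids are amounts of money. If the largest payment at a common bid increases strictly from zero to infinity, T2 is a choice of labels for the bids. It prevents bids from being used to report the environment (Example 3).

**Example 2.** The following formats, all with $x_1\equiv1$, satisfy Assumptions X and T.

- The first-price auction, $t=(b_1,0,\dots,0)$, and every $k$-th price auction.
- The all-pay auction, the war of attrition and the sad loser auction.
- A sealed-bid Amsterdam auction, which adds to the first-price auction a premium proportional to $b_2-b_3$ for the two highest bidders.
- Every format with $t_1=b_1$ and $t_k=-\ell(b_k)$ for $k\ge2$, where $\ell\ge0$ is bounded and uniformly continuous. This includes the efficient full insurance auction for any given environment.

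Random allocation is also allowed. For instance, the format $x_1=H(b_1)$, $x_k=0$ for $k\ge2$, $t=(b_1,0,\dots,0)$ is admissible for any continuous distribution function $H$. A fixed positive reserve price is not covered, but it raises nothing when all valuations lie below it. $\square$

A *strategy* is an integrable function $\beta:(0,1)\to\mathbb R_+$. It need not be monotone or continuous. By T1, transfers grow at most linearly in bids, so all payoff schedules below are integrable.

**Definition 2.** A strategy $\beta$ is an *equilibrium* if, when her competitors follow $\beta$, the bid $\beta(u)$ maximizes the worst-case utility of each type $u$, and the maximum is non-negative. It is *efficient* if the highest type receives the object almost surely.

Given $\beta$, let $y_u(s)$ and $\pi_u(s)$ be the allocation probability and payoff of type $u$ in state $s$. Write
$$Y(u):=\mathbb Ey_u,\qquad V(u):=\mathbb E\pi_u,\qquad U(u):=\rho(\pi_u),\qquad N(u):=\mathbb E\max\{-\pi_u,0\}.$$
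We call $V(u)$ the *rent* of type $u$. Expected revenue is
$$R=n\int_0^1(\theta Y-V)\,du.\tag{2}$$

Two inequalities hold in equilibrium. Since type $u$ can imitate type $u'<u$, superadditivity gives the bound of Bose et al. (2006):
$$U(u)\ge U(u')+(\theta(u)-\theta(u'))\,\rho(y_{u'}).\tag{3}$$
If $\mathcal Z$ is nondegenerate with constant $c$, the prior $1+c(\mathbf 1_B-|B|)$ with $B=\{\pi_u<0\}$ gives
$$0\le U(u)\le V(u)-cN(u),\qquad\text{so that}\qquad\mathbb E|\pi_u|\le(1+2/c)V(u).\tag{4}$$

Truthful bidding in the second-price auction gives the rent $V^S(u):=\int_0^uX\,d\theta$. Its revenue $R^S$ is the expected second-highest valuation. For the first-price auction, define
$$U^F(u):=\int_0^uG\,d\theta,\qquad\beta^F(u):=\theta(u)-\frac{U^F(u)}{G(u)},\qquad V^F(u):=X(u)\frac{U^F(u)}{G(u)},$$
where $U^F/G:=0$ if $G=0$. The next result is essentially known (Lo, 1998; Baik and Hwang, 2021).

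**Proposition 1.** *In every environment, $\beta^F$ is an efficient equilibrium of the first-price auction with rents $V^F$. Its revenue $R^F$ satisfies $R^F\ge R^S$.*

*Proof.* See Appendix A.

**Definition 3.** A format is *safe* if in every environment it has an equilibrium with $R\ge R^S$.

## 3. Main Result

### 3.1. Statement

**Theorem 1.** *Let $n\ge2$. Consider environments satisfying Assumption D and formats satisfying Assumptions X and T.*

*(i) If a format is safe, then $x_1\equiv1$, $t_k\equiv0$ for every $k\ge2$, and $t_1(b)\le b_1$ for every $b\in C$.*

*(ii) In every environment, every equilibrium of a safe format has $R\le R^F$.*

*(iii) The first-price auction is safe. For every other safe format, there is an environment in which all its equilibria have $R<R^F$.*

The proof uses much less than Definition 3. It needs only that, for each concave $\theta$, the format can match $R^S$ under $\mathcal Z_\eta$ for arbitrarily small $\eta$. A concave $\theta$ corresponds to a non-decreasing density of valuations. So it does not help the seller to know that the hazard rate is increasing and that ambiguity is slight.

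Some restriction on the meaning of bids is indispensable, because bidders who know the environment could otherwise tell it to the seller.

**Example 3 (T2 cannot be dropped).** Fix $\theta(u)=1+u$ and a relative entropy neighborhood. For this environment let $\ell:=U^F$ and $w:=\theta-U^F$, both extended as constants beyond $1$. Let $\chi(y):=\min\{1,(2-y)^+\}$, and define
$$x_1\equiv1,\qquad t_1=w(b_1)\chi(b_2)+(b_1-2)^+,\qquad t_k=-\ell(b_k)\chi(b_1)\quad(k\ge2).$$
Assumptions X, T1 and T3 hold. In any environment, adding $2$ to that environment's first-price bids gives an equilibrium with revenue $R^F$. So the format is safe.

In the fixed environment, $\beta(u)=u$ is also an equilibrium. A bid $u'\le1$ gives type $u$ at most $U^F(u')+(u-u')G(u')\le U^F(u)$, with equality throughout at $u'=u$. Bids above $1$ do no better than the bid $1$. The rents are $U^F$, which is below $V^F$ wherever $U^F>0$ on $(0,1)$. Hence revenue exceeds $R^F$. $\square$

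### 3.2. Proof

We test a safe format against three families of environments. In the first, valuations are almost certain. The second-price auction then leaves almost no rent, and by (4) a bidder with almost no rent accepts almost no variation in her payoff.

**Proposition 2 (Common bids).** *If a format is safe, then $x_1\equiv1$ and $t(v,\dots,v)=(v,0,\dots,0)$ for all $v\ge0$.*

*Proof.* See Appendix B.

In the second family, $\theta$ is any concave valuation function and the attitude is $\mathcal Z_\eta$ with $\eta\to0$. A bidder then moves a weight $\eta$ onto her worst states. By Proposition 2, she gets almost nothing when all her competitors outbid her narrowly, so she cannot be insured against those states. Any negative payoff costs the seller an amount of order $\eta$, and no gain of the same order is available to offset it.

To state the consequence, take a non-decreasing $\beta$ and rank the bidders by type. If a bidder's type $u$ is the $k$-th of the ordered types $u_1>\dots>u_n$, put
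$$\bar\pi_u(s):=\theta(u)\mathbf 1\{k=1\}-t_k(\beta(u_1),\dots,\beta(u_n)).$$

**Proposition 3 (Ex post individual rationality).** *If a format is safe and $\theta$ is concave, there is a non-decreasing $\beta:(0,1)\to\mathbb R_+$ such that, for a.e. $u$,*
$$\bar\pi_u\ge0\ \text{ a.e.}\qquad\text{and}\qquad\mathbb E\bar\pi_u\le V^S(u).\tag{5}$$

*Proof.* See Appendix B.

Since payoffs in (5) are non-negative, the payoff on any event, multiplied by the probability of that event, is bounded by the rent. The third family exploits this. Given $v_1>\dots>v_n$, we choose $\theta$ so that valuations near $v_1$ are common, while those near $v_2,\dots,v_n$ have probabilities close, on a logarithmic scale, to a small number $a$. We also make the distribution so steep that bids approach valuations. A loser's rent is then at most of order $a^{n-1}$. But she meets the profile $(v_1,\dots,v_n)$ with probability roughly $a^{n-2}$, because only $n-2$ of her competitors need to be rare.

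**Proposition 4 (No transfers to losers).** *If a format is safe, then $t_k\equiv0$ for $k\ge2$. Moreover, $t_1(b)\le b_1$, with equality whenever $b_1=b_2$.*

*Proof.* See Appendix B.

For efficient equilibria, the revenue comparison now follows from the argument of Baik and Hwang (2021). Other equilibria need more work, since pooling can reduce information rents and tie-breaking lotteries can hedge ambiguity. We show that pooling occurs only at bids whose minimum winning probability is zero. A rearrangement argument then handles non-monotone strategies.

**Proposition 5 (Revenue bound).** *Suppose $x_1\equiv1$ and $t$ satisfies the conclusions of Proposition 4. Then every equilibrium in every environment has $R\le R^F$. The inequality is strict unless the equilibrium is efficient.*

*Proof.* See Appendix B.

*Proof of Theorem 1.* Propositions 2 and 4 give (i), and Proposition 5 gives (ii). The first-price auction is safe by Proposition 1. Now take any other safe format and fix a relative entropy neighborhood. By Theorem 2 (i) below, whose proof does not use Theorem 1, there is a $\theta$ for which every efficient equilibrium has $R<R^F$. By Proposition 5, so does every inefficient equilibrium. $\square$

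## 4. Known ambiguity attitudes

Suppose now that the seller knows $\mathcal Z$ but not $\theta$. In this section the highest bid wins, and we consider efficient equilibria. We first record the optimality result of Baik and Hwang (2021, Corollary 2 (i)) in the form that we need.

**Lemma 1.** *Suppose $x_1\equiv1$ and $t_k\ge0$ for $k\ge2$. In every efficient equilibrium, $V\ge V^F$ a.e., and hence $R\le R^F$.*

*Proof.* See Appendix C.

**Theorem 2.** *Fix a nondegenerate attitude satisfying Assumption D, and a format with $x_1\equiv1$ satisfying Assumption T.*

*(i) Suppose $G(u_0)=0$ for some $u_0>0$. Unless the format is the first-price auction, there is a $\theta$ for which it has no efficient equilibrium with $R\ge R^F$.*

*(ii) Let $n=2$. Suppose that, for every $v>0$, the format has efficient equilibria under $\theta_m(u)=v+u/m$ whose revenues converge to $v$ as $m\to\infty$. Then $t_2\ge0$. Consequently, every efficient equilibrium in every environment has $R\le R^F$.*

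*Proof.* See Appendix C.

The hypothesis of (i) holds for all attitudes in Example 1 (a), because conditioning away a sufficiently rare event has small divergence. The hypothesis of (ii) is weaker than matching $R^S$ with an efficient equilibrium for every $\theta$. It asks only that two bidders who almost agree on the value of the object pay almost that value.

## 5. Ambiguity averse seller

Baik and Hwang (2021) leave open the case of an ambiguity averse seller. Among safe formats, and for priors over the whole type profile, the seller's own ambiguity aversion does not change the ranking of efficient equilibria against the first-price auction.

**Corollary 1.** *Let the seller minimize expected revenue over a set of bounded densities on $(0,1)^n$ that is closed under rearrangements. In every environment, she weakly prefers the first-price auction with strategy $\beta^F$ to every efficient equilibrium of every safe format.*

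*Proof.* Let $u_{(1)}$ be the highest type, and let $\tau$ be the realized revenue in the safe format. By Theorem 1 (i), only the winner pays. Lemma 1 therefore gives $\mathbb E[\tau\mid u_{(1)}]\le\beta^F(u_{(1)})$. Each of the seller's priors $Z$ has a rearrangement $w(u_{(1)})$ with $w$ non-increasing. Since $\beta^F$ is increasing,
$$\mathbb E[w(u_{(1)})\tau]\le\mathbb E[w(u_{(1)})\beta^F(u_{(1)})]\le\mathbb E[Z\beta^F(u_{(1)})].$$
Taking the infimum over $Z$ completes the proof. $\square$

## 6. Discussion

### 6.1. Related literature

**Auctions with ambiguity.** The closest paper is Baik and Hwang (2021). They optimize transfers for a known environment under exogenous constraints, and they endogenize the allocation for the contamination model. We borrow their idea of conditioning on the winning and losing events, in Lemma 1 and in the last step of Proposition 5. Our contribution is to derive the constraints. The optimality of full insurance is due to Bose et al. (2006), and Gershkov et al. (2022) obtain it under constant risk aversion. Lo (1998) compares the first- and second-price auctions.

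**Foundations for the first-price auction.** The first-price auction has been singled out by credibility (Akbarpour and Li, 2020), by non-bossiness (Pycia and Raghavan, 2022), and by its revenue guarantee across information structures (Bergemann et al., 2019). Paes Leme et al. (2020) obtain it from competition among sellers. Their basic result assumes that the highest bidder wins, that she pays at most her bid, and that losers pay nothing. These three properties are the conclusion of Theorem 1 (i).

**Robust design.** Work on prior-independent auctions usually maximizes a worst-case approximation ratio (Allouah and Besbes, 2020; Hartline, 2026). Fu et al. (2013) show that the first-price auction is approximately optimal for a class of risk averse bidders. Our criterion first secures a guarantee and then compares, environment by environment, the formats that secure it. This is in the spirit of Börgers (2017), Dworczak and Pavan (2022) and Kambhampati (2026).

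**The seller's preferences.** Corollary 1 combines our characterization with known arguments. Waehrer et al. (1998) and Bojko et al. (2024) show that the first-price rule minimizes revenue risk with risk neutral bidders. Baik and Hwang (2022) use decreasing rearrangements to rank four standard formats for an ambiguity averse seller.

### 6.2. Conclusion

Within our class of formats, a seller who will not risk earning less than the second-price revenue cannot pay or charge losers, and she does best with the first-price auction in every environment.

The result concerns static anonymous formats, symmetric pure equilibria, and bidders with a common attitude. With three or more bidders, Assumption D does not cover sets of priors that consist only of product measures. We also do not know whether, with three or more bidders, safety under one known attitude already rules out premiums. Theorem 2 settles that question only for two bidders.

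## Appendix A. Proofs for Section 2

*Proof of Proposition 1.* Let $u_0:=\max\{u:G(u)=0\}<1$. Since $G/X$ is non-decreasing, $G$ is strictly increasing on $[u_0,1]$. For $u>u_0$, integration by parts gives $\beta^F(u)=G(u)^{-1}\int_{u_0}^u\theta\,dG$. For $u\le u_0$, we have $\beta^F=\theta$. Hence $\beta^F$ is continuous and strictly increasing on $[0,1]$.

A bid $\beta^F(u')\le\theta(u)$ gives type $u$ the utility
$$(\theta(u)-\beta^F(u'))G(u')=U^F(u')+(\theta(u)-\theta(u'))G(u')\le U^F(u),$$
with equality at $u'=u$. Bids above $\theta(u)$ or below $\beta^F(0)$ give at most zero. Bids above $\beta^F(1)$ do no better than $\beta^F(1)$. So $\beta^F$ is an equilibrium.

Finally, $X(u)G(u')/G(u)\le X(u')$ whenever $u'\le u$ and $G(u)>0$. Integrating gives $V^F\le V^S$, and (2) gives $R^F\ge R^S$. $\square$

## Appendix B. Proofs for Section 3.2

Integrals without limits are over $u\in(0,1)$. Given a strategy, $p$ denotes the probability, as a function of the type profile, that the highest type receives the object. The two highest types are $u_{(1)}$ and $u_{(2)}$.

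Since $C$ is convex, T1 yields a constant $L$ with
$$\textstyle\sum_k|t_k(b)-t_k(b')|\le L(1+\|b-b'\|_\infty)\qquad\text{for }b,b'\in C.\tag{B.1}$$

We repeatedly *pass to the diagonal*. Suppose that an equality or weak inequality between continuous functions of $\theta(u_1)$ and $(\beta(u_1),\dots,\beta(u_n))$ holds for a.e. $u_1>\dots>u_n$. Then it also holds with $u_1=\dots=u_n=u$ at every common continuity point $u$ of $\theta$ and $\beta$, because the tuples at which it holds accumulate at $(u,\dots,u)$.

**Lemma B.1.** *Let $\theta_m$ be uniformly bounded valuation functions converging a.e. to a non-decreasing function $\theta>0$. Let $\beta_m$ be strategies, with payoff schedules $\pi^m_u$ under $\theta_m$. Suppose $p_m\to1$ in $L^1$ and $\sup_m\int\mathbb E|\pi_u^m|<\infty$. Along a subsequence, the following hold.*

*(i) There are a non-decreasing $\beta:(0,1)\to\mathbb R_+$ and a full-measure set $\Gamma$ of its continuity points on which $\beta_m\to\beta$. For any $u>u'$ in $\Gamma$, we have $\beta_m(u)>\beta_m(u')$ for all large $m$.*

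*(ii) If $\int\mathbb E|\pi_u^m|\to0$, then $\beta=\theta$ a.e. Moreover, for a.e. $u_1>\dots>u_n$, the profile $b=(\theta(u_1),\dots,\theta(u_n))$ satisfies $x_1(b)=1$ and $t(b)=(b_1,0,\dots,0)$.*

*Proof.* (i) We first show that the bid distributions are tight. Realized revenue $\tau$ equals surplus minus total payoffs, so $\mathbb E|\tau|\le M$ for a constant $M$ independent of $m$. Let $\lambda:=1+\kappa/(2L)$. By T3 and (B.1), there is a $d_0>0$ such that $\tau\ge\kappa d/4$ whenever $d\ge d_0$ and all bids lie in $[d,\lambda d]$. Put $d_j:=\lambda^jd_0$. Since bids are independent and identically distributed,
$$|\{u:\beta_m(u)\in[d_j,d_{j+1}]\}|\le\big(4M/(\kappa d_j)\big)^{1/n}.$$
The right-hand side is summable in $j$, which proves tightness.

Since $p_m\to1$, we have $Y_m\to X$ in $L^1$. Pass to a subsequence that converges on a full-measure set $\Gamma$. By Assumption X, $Y_m(u)$ is a non-decreasing function of $\beta_m(u)$. For $u>u'$ in $\Gamma$ we eventually have $Y_m(u)>Y_m(u')$, and hence $\beta_m(u)>\beta_m(u')$.

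For each $u\in\Gamma$, the sequence $\beta_m(u)$ is bounded. Otherwise, along a subsequence, the bids of all higher types in $\Gamma$ would diverge, contradicting tightness. Choose a subsequence converging on a countable dense subset of $\Gamma$, and extend the limit to a non-decreasing $\beta$. By the eventual ordering, $\beta_m\to\beta$ at every continuity point of $\beta$ in $\Gamma$. Remove the countably many other points from $\Gamma$.

(ii) By (i), for a.e. $u_1>\dots>u_n$, the allocation and payment of type $u_k$ converge to $x_k(b)$ and $t_k(b)$, where $b=(\beta(u_1),\dots,\beta(u_n))$. Along a further subsequence, $p_m\to1$ and $\pi^m\to0$ a.e. Hence $x_1(b)=1$ and $t(b)=(\theta(u_1),0,\dots,0)$. Passing to the diagonal and using T2 gives $\beta=\theta$ a.e. $\square$

**Lemma B.2.** *Let $\theta$ be concave. Put $\delta:=\theta(1)-\theta(0)$ and $\psi(u):=\theta(u)-(1-u)\theta'(u)$, where $\theta'$ is the right derivative. Suppose $\psi\ge0$ or $x_1\equiv1$. Consider an equilibrium in $(\theta,\mathcal Z_\eta)$ with $R\ge R^S$, and let $I(u):=\int_0^uY\,d\theta$. Then $U\ge(1-\eta)I$, and*
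$$\int(V-I)\le0,\qquad\int|V-I|\le2\eta\delta,\qquad\int\mathbb E|\pi_u|\le3\delta,$$
$$\mathbb E\big[(\psi(u_{(1)})-\psi(u_{(2)}))(1-p)\big]\le n\eta\delta.$$

*Proof.* Since $\rho(y_u)\ge(1-\eta)Y(u)$, inequality (3) shows that $U$ is non-decreasing with $U'\ge(1-\eta)Y\theta'$ a.e. As $U\ge0$ and $\theta$ is absolutely continuous, $U\ge(1-\eta)I$. Combining this with (4), where $c=\eta$, and with $I\le\delta$, we get
$$V-I\ge\eta N-\eta\delta.\tag{B.2}$$

As in Myerson (1981), $\int(\theta Y-I)=\int\psi Y$ and $R^S=n\int\psi X$. With $\Lambda:=\int\psi(X-Y)$, the condition $R\ge R^S$ reads
$$\Lambda+\int(V-I)\le0.\tag{B.3}$$
The function $\psi$ is strictly increasing. Since either $\psi\ge0$ or the object is always sold,
$$n\Lambda\ge\mathbb E\big[(\psi(u_{(1)})-\psi(u_{(2)}))(1-p)\big]\ge0.$$

So (B.3) gives $\int(V-I)\le0$, and in particular $\int V\le\delta$. The negative part of $V-I$ is at most $\eta\delta$ by (B.2), so $\int|V-I|\le2\eta\delta$. Together, (B.2) and (B.3) give $\Lambda+\eta\int N\le\eta\delta$. This yields the last inequality of the lemma, and also $\int\mathbb E|\pi_u|=\int(V+2N)\le3\delta$. $\square$

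*Proof of Proposition 2.* Fix $v>0$. Let $\theta_m(u)=v+u/m$ and $\eta_m\to0$, and take equilibria in $(\theta_m,\mathcal Z_{\eta_m})$ with $R\ge R^S$. Here $\delta=1/m$ and $\psi(u)=v+(2u-1)/m$, which is positive for large $m$. Lemma B.2 gives
$$\int\mathbb E|\pi_u^m|\le3/m,\qquad\mathbb E[(u_{(1)}-u_{(2)})(1-p_m)]\le n\eta_m/2.$$
So $p_m\to1$ in $L^1$. By Lemma B.1 (ii), $x_1(v,\dots,v)=1$ and $t(v,\dots,v)=(v,0,\dots,0)$. Continuity covers $v=0$. Lowering competitors' bids does not reduce a bidder's allocation, so Assumption X gives $x_1(b)\ge x_1(b_1,\dots,b_1)=1$. $\square$

*Proof of Proposition 3.* Let $\eta_m\to0$, and take equilibria $\beta_m$ in $(\theta,\mathcal Z_{\eta_m})$ with $R\ge R^S$. Lemma B.2 applies because $x_1\equiv1$. Since $\psi$ is strictly increasing, it gives $p_m\to1$ in $L^1$. Therefore $I_m\to V^S$ uniformly, and $V_m\to V^S$ in $L^1$. Take $\beta$ and $\Gamma$ from Lemma B.1 (i). Then $\pi^m\to\bar\pi$ a.e.

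We claim that $\int N_m\to0$. Fix $\varepsilon>0$, and let
$$A_u^m:=\{s:\beta_m(u)<\beta_m(s_j)\le\beta_m(u)+\varepsilon\text{ for all }j\}.$$
On this event the bidder is ranked last. By Proposition 2, $|\pi_u^m|\le\omega(\varepsilon)$ there, where $\omega$ is a modulus of continuity of $t_n$.

For $u\in\Gamma$, choose $h>0$ with $\beta(u+h)<\beta(u)+\varepsilon$. Almost every $s\in(u,u+h)^{n-1}$ eventually lies in $A_u^m$, so $\liminf_m|A_u^m|>0$. It follows that the set
$$J_m:=\{u:1+1/|A_u^m|>\eta_m^{-1/2}\}$$
has measure tending to zero.

With $B:=\{\pi_u^m<0\}$, define the density
$$Z':=\begin{cases}\mathbf 1_B+(1-|B|)\,\mathbf 1_{A_u^m}/|A_u^m|&\text{if }u\notin J_m,\\ \mathbf 1_B+1-|B|&\text{if }u\in J_m.\end{cases}$$
In both cases $Z'\le\eta_m^{-1/2}$, so $1-\eta_m+\eta_mZ'$ belongs to $\mathcal Z_{\eta_m}$. Evaluating $\pi_u^m$ under this prior gives
$$(1-\eta_m)I_m\le U_m\le(1-\eta_m)V_m+\eta_m\big(-N_m+\omega(\varepsilon)+\mathbf 1_{J_m}V_m\big).$$
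Integrate, use $\int(V_m-I_m)\le0$, and divide by $\eta_m$:
$$\int N_m\le\omega(\varepsilon)+\int_{J_m}V_m.$$
The last term vanishes because $V_m$ converges in $L^1$. Since $\varepsilon$ was arbitrary, the claim follows.

Along a subsequence, $N_m\to0$ and $V_m\to V^S$ a.e. Fatou's lemma, applied to the negative and positive parts of $\pi_u^m$, gives (5). $\square$

*Proof of Proposition 4.* Fix $v_1\ge v_2>v_3>\dots>v_n>0$.

**Step 1: the distributions.** Let $v_{n+1}:=v_n/2$ and $K:=nv_1$. For each $m$, put
$$a_1:=1,\qquad a_l:=e^{-m(K+v_2-v_l)}\quad(2\le l\le n+1).$$
Since $(n-1)K\ge(n-2)(K+v_2)$,
$$a_2^{\,n-1}\le a_n^{\,n-2}.\tag{B.4}$$
Define
$$f(y):=\min\Big\{v_1+\frac{v_1-v_2}{K}\,y,\ v_2+K+y\Big\},\qquad\theta_m(u):=f\Big(\frac{\log(u+a_{n+1})}m\Big)+e^{-m^2}u.$$
The function $f$ is concave, non-decreasing and 1-Lipschitz, and $f(m^{-1}\log a_l)=v_l$ for every $l$. So the $\theta_m$ are uniformly bounded concave valuation functions. For $l\le n$ and $\xi\in(0,1)$, we have $\theta_m(a_l\xi)\to v_l$. Since $\theta_m'(u)\le1/(mu)+e^{-m^2}$,
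$$V_m^S(u)\le2u^{n-1}/m.\tag{B.5}$$

Let $\beta_m$ satisfy (5) for $\theta_m$. The winner's payoff is non-negative, so passing to the diagonal and using Proposition 2 gives $\beta_m\le\theta_m$ at continuity points. Hence the functions $\gamma_l^m(\xi):=\beta_m(a_l\xi)$ on $(0,1)$ are non-decreasing and uniformly bounded. By Helly's selection theorem, we may assume that $\gamma_l^m\to\gamma_l$ pointwise for each $l\le n$.

**Step 2: bids approach valuations.** Fix $l$. Consider a bidder of type $a_l\xi_1$ whose competitors have types $a_l\xi_2,\dots,a_l\xi_n$, where $1>\xi_1>\dots>\xi_n>0$. Her payoff is
$$\theta_m(a_l\xi_1)-t_1(\gamma_l^m(\xi_1),\dots,\gamma_l^m(\xi_n)).$$
By (5) and (B.5), this is non-negative a.e., and its integral over these $\xi$ is at most $V_m^S(a_l)/a_l^{n-1}\le2/m$. In the limit, $t_1(\gamma_l(\xi_1),\dots,\gamma_l(\xi_n))=v_l$ a.e. Passing to the diagonal gives $\gamma_l=v_l$ at continuity points, and so everywhere by monotonicity.

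**Step 3: the prescribed profile.** Now give the bidders the types $u_l=a_l\xi_l$ with $\xi\in(1/2,1)^n$. For large $m$, these satisfy $u_1>\dots>u_n$. By Step 2, the bid profile $b^m(\xi)$ converges to $v=(v_1,\dots,v_n)$. The winner's payoff is non-negative, so $t_1(v)\le v_1$.

For $k\ge2$, the payoff $-t_k(b^m(\xi))$ is non-negative a.e. By (5), (B.5) and (B.4),
$$\int_{(1/2,1)^n}-t_k(b^m(\xi))\,d\xi\ \le\ \frac{V_m^S(a_k)}{\prod_{l\ne k}a_l}\ \le\ \frac2m\cdot\frac{a_2^{\,n-1}}{a_n^{\,n-2}}\ \le\ \frac2m.$$
The middle inequality uses $a_1=1$. Hence $t_k(v)=0$.

**Step 4: ties at the top.** Suppose $v_1=v_2$. Then $f$ is constant on $[-K,\infty)$, so
$$V_m^S(1)\le V_m^S(a_2)+e^{-m^2}=o(a_2^{\,n-1}).$$
Repeat Step 3, but give the second bidder the type $\xi_2\in(1/2,\xi_1)$. The bids again converge to $v$. The integral over $\xi$ of the winner's non-negative payoff is at most $V_m^S(1)/a_n^{\,n-2}$, which tends to zero by (B.4). Hence $t_1(v)=v_1$.

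Continuity extends these conclusions to the remaining profiles in $C$. $\square$

*Proof of Proposition 5.* Let $\beta$ be an equilibrium, and let $r(u):=|\{u':\beta(u')\le\beta(u)\}|$. Note that $|\{u:r(u)\le q\}|\le q$ for all $q\in[0,1]$. Let $W_u$ be the event that no competitor bids more than $\beta(u)$, so that $|W_u|=X(r(u))$. The schedule $\pi_u$ is bounded and vanishes off $W_u$.

**Step 1: for a.e. $u$, if $\beta(u)$ is an atom of the bid distribution, then $G(r(u))=0$.** Let $b=\beta(u)$ be an atom. After discarding countably many types, we may assume $\theta(u)\ne b$. Write $\theta$, $\pi$ and $W$ for $\theta(u)$, $\pi_u$ and $W_u$.

Let $H\subset W$ be the event that the highest competing bid equals $b$, so $|H|>0$. On $H$, we have $\pi=(\theta-b)/j$, where $j\ge2$ is the number of tied bidders. On $W\setminus H$, we have $\pi\ge\theta-b$.

*Case A: $\theta>b$.* As $\varepsilon\downarrow0$, the payoff from bidding $b+\varepsilon$ converges boundedly to the schedule $\pi'$ that equals $\theta-b$ on $H$ and $\pi$ elsewhere. So $\rho(\pi')\le\rho(\pi)$. The quantile functions of $\pi'$ and $\pi$ differ only on $(1-|W|,\,1-|W|+|H|)$, where the difference is at least $(\theta-b)/2$. Each $z$ in (1) is non-increasing, so its integral over that interval is at least
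$$\frac{|H|}{|W|}\int_{1-|W|}^1z\ \ge\ |H|\,G(r(u)).$$
Thus $\rho(\pi')\ge\rho(\pi)+(\theta-b)|H|G(r(u))/2$, which forces $G(r(u))=0$.

*Case B: $\theta<b$.* The payoff from bidding $b-\varepsilon$ converges boundedly to the schedule $\pi'$ that equals $0$ on $H$ and $\pi$ elsewhere. Again $\rho(\pi')\le\rho(\pi)$. Let $d:=\mathbb E[\pi'-\pi]>0$ and $p_0:=|\{\pi<0\}|$. Since $\rho(\pi)\ge0$, we have $\mathbb E\pi^+>0$ and $0<p_0<1$.

For each $z$ in (1), both $z$ and the negative part of $Q_\pi$ are non-increasing. Chebyshev's integral inequality therefore gives
$$0\le\int_0^1Q_\pi z\le z(p_0)\,\mathbb E\pi^+-\mathbb E\pi^-\le z(p_0)\,\mathbb E\pi^+-d.$$
The function $Q_{\pi'}-Q_\pi$ is non-negative, vanishes on $(p_0,1)$, and has integral $d$. Hence
$$\int_0^1Q_{\pi'}z\ \ge\ \rho(\pi)+d\,z(p_0)\ \ge\ \rho(\pi)+d^2/\mathbb E\pi^+$$
for every $z$. This contradicts $\rho(\pi')\le\rho(\pi)$, so Case B cannot occur.

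**Step 2: $U\ge U^F$.** By Step 1, $\rho(y_{u'})\ge G(r(u'))$ for all $u'$ in a full-measure set $\Gamma$. Fix $u$, a grid $0<q_1<\dots<q_J<u$, and $\varepsilon\in(0,q_1)$. Since $|\{r\le q_j-\varepsilon\}|<q_j$, there are types $w_j\in\Gamma$ with $w_j\le q_j$ and $r(w_j)>q_j-\varepsilon$.

Let $M(q):=\max\{G(r(w_j)):w_j\le q\}$, where the maximum of the empty set is zero. Apply (3) from each jump point of $M$ to the next, and from the last one to $u$. This gives $U(u)\ge\int_0^uM\,d\theta$. Now $M(q)\ge G(q_j-\varepsilon)$ for $q\ge q_j$. Letting $\varepsilon\to0$ and refining the grid yields $U(u)\ge U^F(u)$.

**Step 3: rearrangement.** Suppose $r(u)>0$, as holds for a.e. $u$. For $Z\in\mathcal Z$, the conditional expectation of $Z$ given $\{W_u,W_u^c\}$ is also a prior. Under it, the expectation of $\pi_u$ is $V(u)\,\mathbb E[Z\mathbf 1_{W_u}]/|W_u|$. Hence
$$X(r(u))\,U(u)\le G(r(u))\,V(u).$$
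Let $h:=X/G$, a non-increasing function with values in $[1,\infty]$, and set $0\cdot\infty:=0$. By Step 2, $V(u)\ge U^F(u)h(r(u))$ a.e. By Steps 1 and 2, the displayed inequality also gives $U^F(u)=0$ for almost every $u$ whose bid is an atom.

Let $u$ be uniform. Define $\tilde r:=r(u)$ if $\beta(u)$ is not an atom. If it is an atom of mass $\mu$, draw $\tilde r$ uniformly from $(r(u)-\mu,r(u))$. Then $\tilde r$ is uniform on $(0,1)$. Since $U^F$ is non-decreasing and $h$ is non-increasing, the Hardy–Littlewood inequality, applied to truncations of $h$, gives
$$\int V\ \ge\ \mathbb E[U^F(u)h(\tilde r)]\ \ge\ \int U^Fh\ =\ \int V^F.$$
Finally, $\int\theta Y\le\int\theta X$, strictly unless the equilibrium is efficient. Equation (2) completes the proof. $\square$

## Appendix C. Proofs for Section 4

*Proof of Lemma 1.* For a.e. $u$, type $u$ wins exactly on $W=(0,u)^{n-1}$, up to a null set. Summing (3) over fine partitions gives $U\ge U^F$.

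Take $Z\in\mathcal Z$ with $\mathbb E[Z\mathbf 1_W]\le X(u)$. Its conditional expectation given $\{W,W^c\}$ is a prior, and is at least as large off $W$ as on $W$. Since $\pi_u\le0$ off $W$, we get $U(u)\le V(u)\,\mathbb E[Z\mathbf 1_W]/X(u)$. Taking the infimum gives $XU\le GV$. Hence $V\ge V^F$ where $G>0$. Where $G=0$, we have $V\ge0=V^F$. $\square$

*Proof of Theorem 2.* (i) Suppose that the format has an efficient equilibrium with $R\ge R^F$ for every valuation function. Fix $v_1>\dots>v_n>0$. Let $\theta$ be a non-decreasing step function that takes each of these values on an interval and has all its jumps in $(0,u_0)$. Choose uniformly bounded valuation functions $\theta_m\to\theta$ a.e. with $\theta_m(1)-\theta_m(u_0)\to0$.

Since $G$ vanishes on $[0,u_0]$, we have $V_m^F\le\theta_m(1)-\theta_m(u_0)$. By (2), the corresponding equilibria of the format satisfy $\int V_m\le\int V_m^F\to0$. By (4), $\int\mathbb E|\pi_u^m|\to0$. Lemma B.1 (ii) gives $t(v_1,\dots,v_n)=(v_1,0,\dots,0)$. By continuity, the format is the first-price auction.

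(ii) Fix $v>0$, and let $\beta_m$ be the given equilibria. By (2) and (4), $\int\mathbb E|\pi_u^m|\to0$. By Lemma B.1, $t(v,v)=(v,0)$ and, along a subsequence, $\beta_m\to v$ a.e.

Fix $u$ with $\beta_m(u)\to v$, and a bid $b<v$. Let $\Delta_m$ be type $u$'s payoff schedule from bidding $b$, minus $\pi_u^m$. Then $\Delta_m\to-t_2(v,b)$ a.e. The schedules $\Delta_m$ are also uniformly bounded. If the competitor bids more than both $b$ and $\beta_m(u)$, this follows from (B.1). Otherwise, all bids involved lie in a fixed compact set.

Equilibrium and superadditivity give
$$U_m(u)\ge\rho(\pi_u^m+\Delta_m)\ge U_m(u)+\rho(\Delta_m).$$
So $\rho(\Delta_m)\le0$, and D2 gives $t_2(v,b)\ge0$ in the limit. By continuity, $t_2\ge0$ on $C$. Lemma 1 gives the last claim. $\square$
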